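# Prescribed performance with asymptotic convergence beyond minimum phase – A quasi-analyticity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when prescribed performance, bounded control and asymptotic tracking can be achieved together for uncertain strict-feedback systems whose perturbations have triangular bounds but depend on the full state and on unmodeled dynamics. Such systems can be nonminimum phase, so exact tracking depends on the future of the reference. First, we construct a switching feedback with unbounded memory that uses no model, exosystem or preview. It keeps the state and input bounded and the error in a prescribed-time funnel. It also drives the error to zero if the plant has an isolated, locally stabilizable tracking trajectory, the unmodeled dynamics are contracting, conservative bounds for these properties are known, and the measured past determines the exogenous signals and that trajectory. Next, we consider smooth time-invariant plants of this class with stable linear unmodeled dynamics, a well-defined relative degree, and a stabilizable nonminimum-phase linearization without imaginary zeros. For these plants, all small references in a Denjoy–Carleman class can be tracked asymptotically, with small steady-state signals, if and only if the class is quasi-analytic.

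## 1. Introduction

Robustness to unmodeled dynamics has been a central problem of adaptive control since Rohrs et al. (1985). For nonlinear systems, Jiang and Praly (1998) treated strict-feedback plants coupled to an unmeasured subsystem. Funnel control (Ilchmann et al., 2002) and prescribed performance control (Bechlioulis and Rovithakis, 2008, 2014) keep the tracking error inside a given boundary. Karafyllis et al. (2026) obtain an assignable residual error under time-varying and dynamic uncertainties.

It is harder to remove the residual error while keeping the input bounded. Lee and Trenn (2019) do so for relative degree one, and Gkesoulis et al. (2026) for integrator chains with smooth matched uncertainty. Golestani et al. (2026) propose a vanishing σ-modification to obtain prescribed performance, boundedness and asymptotic convergence for systems of the Jiang–Praly type.

In that class, only the *bounds* on the perturbations are triangular. The perturbations themselves may depend on all states. This is harmless for practical tracking, but it allows unstable zero dynamics, and then the bounded input that tracks exactly is noncausal.

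Stable inversion computes this input from the model and the future of the reference (Devasia et al., 1996), and a finite preview approximates it (Zou and Devasia, 1999). Output regulation avoids preview by assuming a finite-dimensional exosystem (Francis and Wonham, 1976; Isidori and Byrnes, 1990). Even then, there are nonlinear problems for which no smooth finite-dimensional regulator stays exact under unstructured uncertainty (Bin et al., 2023). Berger (2020) obtains prescribed performance for linear nonminimum-phase systems using model information. On the negative side, Grizzle et al. (1994) show that unstable zero dynamics obstruct the asymptotic tracking of an open set of references.

These results leave a large gap between exosystem signals and arbitrary smooth signals, and the positive ones need model information. We address both issues. The main contributions are as follows.

1. We construct a model-free controller that gives boundedness and practical prescribed-time performance under triangular bounds and known control directions. It gives asymptotic convergence, without a minimum-phase condition, under hypotheses of stable-inversion type with known conservative bounds, provided the measured past determines the future (Theorem 1).
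2. For smooth time-invariant nonminimum-phase plants satisfying Assumption 4, and small references, we identify quasi-analyticity as the exact smoothness threshold. Below it, no controller succeeds with small steady-state signals, even with the exact model and a finite preview (Theorem 2).
3. We give an analytic third-order plant for which the obstruction applies to all controllers with bounded state and input. It shows that Theorem 1 of Golestani et al. (2026) needs further hypotheses.

The design borrows the search through a dense family of controllers from Mårtensson (1985), and the rejection of candidates by performance tests from Fu and Barmish (1986). The new difficulty is that no candidate need be exact. The search must therefore continue forever while its effect on the error vanishes, although a bad candidate can excite the zero dynamics without any immediate error.

Section 2 formulates the problem. Section 3 contains the design and both theorems. Section 4 gives examples, and Section 5 concludes.

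## 2. Problem Formulation

### 2.1 System dynamics

Consider

$$
\begin{aligned}
\dot\xi&=q(\xi,x,w(t)),\\
\dot x_i&=g_i(w(t))\,x_{i+1}+f_i(x,\xi,w(t)),\qquad 1\le i\le n,
\end{aligned}\tag{1}
$$

where $x_{n+1}=u$, and $q,g_i,f_i$ are unknown continuous functions. The signal $w$ is bounded and uniformly continuous. It collects the time-varying parameters, the disturbances and the Lipschitz reference $y_d$. Only $x$ and $y_d$ are measured.

Write $z=(\xi,x)$, $\bar x_i=(x_1,\dots,x_i)$ and $e=x_1-y_d$. We use the maximum norm and the norms it induces.

For a bounded uniformly continuous signal $W$, let $\Omega(W)$ be the set of locally uniform limits on $\mathbb R$ of shifts $W(t_j+\cdot)$ with $t_j\to\infty$. This set is compact. A solution of (1) is *complete* if it is defined on $\mathbb R$ with bounded state and input, and *exact* if $e\equiv0$. Since (1) is affine in $u$, the shifts of a solution with bounded state and input have subsequences converging to complete solutions, the inputs converging weak-*.

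**Assumption 1.** We have $g_i(w(t))\ge\underline g>0$. For some nondecreasing function $F$,

$$|f_i(x,\xi,w(t))|\le F(|\bar x_i|+|\xi|),$$

and every solution satisfies $|\xi(t)|\le F(|\xi(0)|+\sup_{\tau\le t}|x_1(\tau)|)$. Neither $\underline g$ nor $F$ is known.

The controller is tuned by numbers $B>0$, $R\ge1$ and a function $\omega:(0,1]\to(0,1]$. For convergence they must satisfy the next assumption.

**Assumption 2.** There are a bounded solution $(z^*,u^*)$ of (1) with $x_1^*-y_d\to0$ and a row vector $K(t)$. The signals $u^*$ and $K$ are uniformly continuous, $|x^*|,|u^*|\le B$, and $|\dot x^*|,|K|\le R$. Moreover:

(a) If $|z(s)-z^*(s)|\le1/R$ and $u=u^*+K(z-z^*)+v$ on $[s,t]$, with $|v|\le\bar v\le1/R$, then
$$|z(t)-z^*(t)|\le Re^{-(t-s)/R}|z(s)-z^*(s)|+R\bar v.$$

Along every solution with $|e|\le1$ for large times, the following also hold.

(b) For all large $s$ and $t\ge s$,
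$$|\xi(t)-\xi^*(t)|\le Re^{-(t-s)/R}+R\int_s^te^{-(t-\tau)/R}\min\{1,|x-x^*|\}\,d\tau .$$
At large times, $g_i\le R$, and $|f_i|\le R$ whenever $|\bar x_i|\le B+1$.

(c) For each $a\in(0,1]$ and all large $t$: if $|x|,|u|\le2B$ and $|e|\le\omega(a)$ on $[t-1/\omega(a),\,t+1/\omega(a)]$, then $|x(t)-x^*(t)|\le a$.

**Assumption 3.** Take two elements of $\Omega(w,z^*,u^*,K)$ and, for each, a complete solution driven by its $w$-component. If $x$, $u$ and $y_d$ agree on $(-\infty,0]$, then the two elements coincide, and so do the two values of $\xi(0)$.

**Remark 1.** Assumption 1 contains the consequences of the Jiang–Praly hypotheses that we need. In Assumption 2, (a) is local stabilizability, (b) is contraction of the unmodeled dynamics, and (c) says that the tracking trajectory is isolated. The window in (c) is two-sided, which permits unstable zero dynamics. Assumption 3 says that the measured past determines the future. Unknown constant parameters are part of $q,g_i,f_i$ and need not be identifiable, whereas unmeasured time-varying parameters must be. Section 3.3 verifies Assumptions 2 and 3 from conditions at an equilibrium.

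Let $(M_k)$ be positive and log-convex with $M_0=1$. The class $C\{M\}$ consists of the smooth functions on $\mathbb R$ that satisfy $\sup|y^{(k)}|\le cA^kM_k$ for all $k$, with $c,A$ depending on $y$.

**Lemma 1** (Denjoy–Carleman; Rudin, 1987, Ch. 19). *The class $C\{M\}$ is an algebra, invariant under affine changes of time. If*
$$\sum_{k\ge1}M_{k-1}/M_k=\infty,\tag{2}$$
*it is quasi-analytic; in particular, a member that vanishes on an interval is zero. Otherwise it contains a nonzero function with compact support.*

### 2.2 Control Objective

Let $\rho$ be a nonincreasing Lipschitz function with $\rho(0)>|e(0)|$ and $\rho(t)=\rho_T\in(0,1]$ for $t\ge T$. The user chooses $T$ and $\rho_T$. We seek a causal controller such that:

1. the state $z$ and the input $u$ are bounded;
2. $|e(t)|<\rho(t)$ for all $t\ge0$;
3. $e(t)\to0$.

## 3. Main results

### 3.1 Predictable signals

The following is a form of topological determinism; see Hochman (2012).

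**Definition 1.** A bounded uniformly continuous signal $y$ is *predictable* if any two elements of $\Omega(y)$ that agree on $(-\infty,0]$ are equal.

**Lemma 2.** *A bounded uniformly continuous function on $\mathbb R$ is predictable if it belongs to a quasi-analytic class, if it is almost periodic, or if its distributional Fourier transform vanishes on some open interval.*

**Proof.** Each property passes to limits of shifts and to their differences. It therefore suffices to show that a function with the property that vanishes on $(-\infty,0]$ is zero. The first case is Lemma 1, and the second follows from recurrence. In the third case, multiply by a nonzero Schwartz function with sufficiently narrow spectrum. The product is in $L^2$, is supported on a half-line, and has a spectral gap. It is zero by the Paley–Wiener theorem and boundary uniqueness in $H^2$. The multiplier is entire, so the function itself is zero. ∎

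Define the measured data $D=(x,\nu,y_d)$, where $\dot\nu=-\nu+u$ and $\nu(0)=0$. Extend $D$ by its initial value to negative times.

A *candidate* is a pair $(P,Q)$ of polynomials with rational coefficients, with values in $\mathbb R^n$ and $\mathbb R$. Their arguments are finitely many samples $D(t-\tau)$, with $\tau>0$ rational. We write their values as $P[t]$ and $Q[t]$. There are countably many candidates. Fix a list in which each occurs infinitely often.

**Lemma 3.** *Under Assumptions 2 and 3, consider a solution with bounded state and input, and put $u^\circ=u^*+K(z-z^*)$. For all $S,\varepsilon>0$ there is a candidate such that, for all large $t$,*
$$|P[t-S]-x^*(t)|\le\varepsilon,\qquad |Q[t]-u^\circ(t)|\le\varepsilon .\tag{3}$$

**Proof.** We use the Stone–Weierstrass argument of Boyd and Chua (1985). Let $\Omega=\Omega(w,z^*,u^*,K,z,\nu)$, and let $\Pi$ send an element of $\Omega$ to its data on $(-\infty,0]$. Each element is a complete solution with input $\dot\nu+\nu$.

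By Assumption 3, the continuous functions $x^*(S)$ and $u^\circ(0)$ are constant on the fibers of $\Pi$. Since $\Omega$ is compact, they define continuous functions on the compact set $\Pi(\Omega)$. Samples at negative rational times separate the points of this set. Hence rational polynomials in these samples approximate both functions within $\varepsilon/2$. If (3) failed along a sequence of times tending to infinity, a limit of the corresponding shifts would contradict this approximation. ∎

### 3.2 Controller design

**Step 1: a funnel law.** We use the recursion of Bechlioulis and Rovithakis (2014), started at time $s$ from equation $m$. Given a reference $c(t)$ for $x_m$ and a width $\psi(t)>0$, put $\alpha_{m-1}=c$, $\psi_m=\psi$ and

$$\chi_i=\frac{x_i-\alpha_{i-1}}{\psi_i},\qquad \alpha_i=-\frac{\chi_i}{1-\chi_i^2}\quad(m\le i\le n),\qquad u=\alpha_n .$$

For $i>m$, take $\psi_i(t)=1+2|x_i(s)-\alpha_{i-1}(s)|\max\{0,1-(t-s)\}$, so that $|\chi_i(s)|\le1/2$. Denote this law by $\Phi(m,c,\psi)$.

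**Lemma 4.** *Let Assumption 1 hold. Suppose that $|x(s)|\le H$ and $|\chi_m(s)|\le1-1/H$. Suppose also that $\bar x_{m-1},\xi,c,\dot c,\psi,\dot\psi$ and $1/\psi$ are bounded by $H$ while the law is used. Then $x$, $u$ and $1/(1-|\chi_i|)$ have bounds depending only on $H$ and the plant. If $m=1$ and $\psi$ is constant after $s+1$, then $x(s+n+1)$ has a bound independent of $x(s)$ and $\chi_1(s)$.*

**Proof.** Omitting the $\chi_{i+1}$ term when $i=n$, we have

$$\psi_i\dot\chi_i=-\frac{g_i\chi_i}{1-\chi_i^2}+h_i,\qquad h_i=g_i\psi_{i+1}\chi_{i+1}+f_i-\dot\alpha_{i-1}-\dot\psi_i\chi_i .$$

Suppose that $\bar x_{i-1}$, $\alpha_{i-1}$ and $\dot\alpha_{i-1}$ are bounded. Then so are $x_i$ and $h_i$. There is therefore $\theta_i<1$ such that $|\chi_i|$ decreases at rate at least one whenever it exceeds $\theta_i$. Thus $|\chi_i|\le\max\{\theta_i,|\chi_i(s)|\}$, which bounds $\alpha_i$ and $\dot\alpha_i$. Induction proves the first claim.

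For the second, all widths are independent of the initial data after $s+1$. Repeating the argument for $t\ge s+i$ gives $|\chi_i|\le\theta_i$ for $t\ge s+i+1$, with $\theta_i$ independent of those data. ∎

**Step 2: levels and modes.** Define

$$\Lambda=4R^3,\qquad r_0=\frac1\Lambda\min\Big\{\frac{\rho_T}2,\frac BR,\frac1R\Big\},\qquad r_k=\frac{r_0}{(\Lambda+1)^k},$$

$$\delta_k=\min\{r_k/4,\ \omega(r_k/4)\},\qquad \sqrt\eta=\frac{r_0}{2(n+2)R(B+2)} .$$

Choose a nondecreasing sequence $(S_k)_{k\ge0}$ with

$$S_k\ge2/\omega(r_k/4),\qquad Re^{-S_k/(2R)}\le\delta_k/2 .\tag{4}$$

Each *level* $k\ge1$ has its own position in the list and holds a candidate $(P_k,Q_k)$. With componentwise saturation, set

$$X_k(t)=\operatorname{sat}_BP_k[t-S_k],\qquad U_k(t)=\operatorname{sat}_{2B}Q_k[t],$$
$$\mu_k(t)=\max\{|x(t)-X_k(t)|,\ |e(t)|\}.$$

Thus $X_k$ is a forecast of $x^*$ that is available $S_k$ time units in advance.

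The controller is in one *mode* $k\ge0$ at a time and starts in mode 0. At every entry into mode $k$, level $k+1$ takes its next candidate, and the lower levels keep theirs. An *alarm at level $l$* causes entry into mode $l-1$. Among simultaneous alarms the lowest level is used, and alarms take precedence over scheduled transitions.

**Step 3: mode 0.** On entry at time $s$, apply

$$\Phi\big(1,\ y_d,\ \rho(t)\max\{1/8,\,1-(t-s)\}\big)$$

for $n+1$ time units. Then repeat the following cycle.

- Read the target $a=X_1(t)\in\mathbb R^n$.
- For $m=1,\dots,n$ in turn, perform a *squeeze*. Let $d_m$ be the current value of $|x_m-a_m|$. Apply $\Phi(m,a_m,\psi)$ for time $\eta/(1+d_m)$, with $\psi$ decreasing linearly from $\eta+2d_m$ to $\eta$.
- Hold $u=0$ for time $\sqrt\eta$.

Enter mode 1 as soon as the completed cycles have total duration at least $S_0$.

During the cycles, raise an alarm at level 1 if $|e|\ge\rho/2$, if $|\bar x_{m-1}|\ge B+1$ during squeeze $m$, or if $|x|\ge B+1$ during the hold.

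**Step 4: mode $k\ge1$.** On entry at time $s$, apply $u=U_k$. If there is no alarm, enter mode $k+1$ at time $s+4S_k$. The alarms are:

- **(A1)** at a level $l\le k$, if $\mu_l(t)\ge\Lambda r_{l-1}$;
- **(A2)** at level $k$, if $t\ge s+S_k/2$ and $\mu_k(t)\ge\delta_k$;
- **(A3)** at level $l$, if
$$|X_l(t+S_{l-1})-X_{l-1}(t+S_{l-1})|\ge r_{l-1}.$$
This test is active for $2\le l\le k$, and also for $l=k+1$ once $t\ge s+2S_k$.

All tests use only data already measured.

**Remark 2.** Test (A3) is the key to the design. When two consecutive levels disagree about the future, the lower one takes control early enough for the transient to decay. If it then keeps the error small on both sides of the disputed time, Assumption 2(c) shows that its forecast was correct. Otherwise it is itself rejected.

**Theorem 1.** *Consider (1) under Assumption 1, with the controller of Steps 1–4, any tuning $(B,R,\omega)$, and any initial state with $|e(0)|<\rho(0)$.*

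1. *Every maximal solution exists on $[0,\infty)$, has finitely many switches on bounded intervals, and has bounded state and input.*
2. *The error satisfies $|e(t)|<\rho(t)$ for all $t\ge0$.*
3. *If Assumptions 2 and 3 hold with this tuning, then $e\to0$, $x-x^*\to0$, and $|x|,|u|\le2B$ for all large $t$.*

**Proof.** *Parts 1 and 2.* The first phase of mode 0 keeps $|e|<\rho$, and the cycles keep $|e|\le\rho/2$. During a stay of positive duration in a mode $k\ge1$, (A1) at level 1 gives

$$|e|\le\rho_T/2,\qquad |x|\le2B,\qquad |u|\le2B .\tag{5}$$

Hence $x_1$ and $\xi$ are bounded on the maximal interval. By the alarms of mode 0, Lemma 4 applies to each use of $\Phi$. No finite escape or contact with a funnel boundary can therefore occur within a mode.

Every transition other than a strict descent is preceded by a stay of duration at least one. A stay in mode 0 has at most $1+S_0/\sqrt\eta$ cycles. Thus switches do not accumulate, and the solution is global.

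For entries into mode 0 after time $T$, Lemma 4 puts the state at the end of the first phase in a fixed bounded set. A bounded number of further applications of the lemma bounds the state and input during the cycles, uniformly over these entries. Together with (5), this bounds the state at the next entry into mode 0, where $|e|\le\rho/2$. The next first phase is then uniformly bounded as well. This proves parts 1 and 2.

*Part 3.* We first record two consequences of the switching rules. Let $l\ge1$. If the mode exceeds $l$, or the current stay in mode $l$ has lasted at least $3S_l$, then

$$|X_{l+1}(t)-X_l(t)|<r_l .\tag{6}$$

Indeed, (A3) at level $l+1$ was active and silent at time $t-S_l$, with the same candidates. Combining (6) with (A1) at level $l+1$ gives

$$\mu_l\le(\Lambda+1)r_l=r_{l-1}\quad\text{in all modes above }l.\tag{7}$$

We claim that each mode is entered only finitely often. The induction has the form of a finite-injury priority argument. Suppose that the claim is false, and let $l-1$ be the lowest mode entered infinitely often. After some time there are no alarms at levels below $l$, and those levels keep their candidates.

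Put $\varepsilon=\delta_l/(20R)$. By part 1, Lemma 3 applies to the closed-loop solution with $S=S_l$. The resulting candidate is installed at level $l$ at arbitrarily late times. Consider an installation late enough that (3), Assumption 2(b), and Assumption 2(c) with $a=r_{l-1}/4$ hold from then on. We also require $\rho=\rho_T$ and $|x_1^*-y_d|\le\varepsilon$ from then on. Saturation does not increase the forecast error, so

$$|X_l-x^*|\le\varepsilon.\tag{8}$$

We show that this candidate never receives an alarm.

*Case 1: alarms of mode 0, when $l=1$.* Until an alarm occurs, squeeze $m$ has $|x_m|\le B+1+2d_m$. Hence

$$|\dot x_i|\le R(B+2)(1+d_m),\qquad i<m,$$

and each earlier coordinate moves by at most $R(B+2)\eta$. During the hold, each coordinate moves by at most $R(B+2)\sqrt\eta$. During a whole cycle, $x^*$ moves by at most $(n+1)R\sqrt\eta$. From the end of squeeze $i$ to the end of the cycle, we therefore have

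$$|x_i-a_i|\le r_0/2,\qquad |x_i-x_i^*|\le r_0+\varepsilon .\tag{9}$$

This excludes the two alarms on the state.

Since $r_0\le\rho_T/8$, we have $|e|\le\rho_T/8+2\varepsilon$ at the start of each cycle and after its first squeeze. During the first squeeze, $d_1\le\rho_T/8+4\varepsilon$ and

$$|e|\le\eta+2d_1+2\varepsilon+R\eta<\rho_T/2 .$$

Thus no alarm occurs, and mode 1 is entered at some time $s$.

With weight $e^{-(s-\tau)/R}$, the total time spent in squeezes is at most

$$n\eta\sum_{j\ge1}e^{-j\sqrt\eta/R}\le nR\sqrt\eta\le r_0/4 .$$

Assumption 2(b), (4) and (9) now give $|z(s)-z^*(s)|\le3R^2r_0$.

*Case 2: alarms (A1) and (A2).* We first show that every entry time $s$ into mode $l$ with this candidate satisfies

$$|z(s)-z^*(s)|\le3R^2r_{l-1}.\tag{10}$$

Entry from mode 0 was treated in Case 1. There are two other possibilities.

- The entry is from mode $l-1\ge1$. Then (A2) and (6) give $|x-X_l|\le\delta_{l-1}+r_{l-1}$ on $[s-S_{l-1},s]$.
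- The entry follows an alarm at level $l+1$. Then the preceding entry $s'$ into mode $l$ satisfies $s'\le s-2S_l$. By (A2) and (7), $|x-X_l|\le r_{l-1}$ on $[s'+S_l/2,s]$.

In both cases (8) gives $|x-x^*|\le2r_{l-1}$ on $[s-S_{l-1},s]$. Assumption 2(b) and (4) yield (10).

In mode $l$, as long as $|z-z^*|\le B/R$, we have $|u^\circ|\le2B$ and hence $|u-u^\circ|\le\varepsilon$. Assumption 2(a) gives

$$|z(t)-z^*(t)|\le3R^3r_{l-1}e^{-(t-s)/R}+R\varepsilon .$$

The right side is less than $\Lambda r_0\le B/R$, so the estimate persists throughout the stay. Consequently,

$$\mu_l(t)\le3R^3r_{l-1}e^{-(t-s)/R}+(R+1)\varepsilon .$$

This is always less than $\Lambda r_{l-1}$. By (4) and $3R^3r_{l-1}\le1$, it is less than $\delta_l$ for $t\ge s+S_l/2$. Neither alarm occurs at level $l$ in mode $l$. In higher modes, (7) excludes (A1) at level $l$.

*Case 3: alarm (A3), when $l\ge2$.* Suppose that it occurs at time $t$, and put $t'=t+S_{l-1}$. The controller enters mode $l-1$. Since no lower alarm occurs, it stays there for at least $2S_{l-1}$, and

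$$\mu_{l-1}<\delta_{l-1}\quad\text{on }[t'-S_{l-1}/2,\ t'+S_{l-1}/2].$$

By (4), (5) and Assumption 2(c), $|x(t')-x^*(t')|\le r_{l-1}/4$. The two forecasts compared at time $t$ therefore satisfy

$$|X_l(t')-X_{l-1}(t')|\le\varepsilon+r_{l-1}/4+\delta_{l-1}<r_{l-1}.$$

This contradicts the alarm.

The candidate is thus never rejected, so mode $l-1$ is never entered again. This contradiction proves the claim.

Each stay has finite duration, so the mode tends to infinity. By (A1), $|e|\le\Lambda r_{l-1}$ eventually, for every $l$. Hence $e\to0$. Finally, (5) holds for all large times, and Assumption 2(c) gives $x-x^*\to0$. ∎

**Remark 3.** Theorem 1 is a solvability result. The accuracy $\rho_T$ is reached by the prescribed time $T$, but no rate is claimed for the subsequent convergence. The memory and the mode counter grow without bound, and the exhaustive search is not intended as an efficient algorithm.

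### 3.3 The quasi-analyticity threshold

**Assumption 4.** The plant is smooth and time-invariant, so that $w=y_d$ enters only through $e$. The unmodeled dynamics are $\dot\xi=A_0\xi+\gamma(x)$, where $A_0$ is Hurwitz and $\gamma$ is bounded whenever $x_1$ is. We have $\gamma(0)=0$ and $f_i(0,0)=0$. The output $x_1$ has a well-defined relative degree $p$ at the origin. The linearization there is stabilizable and has no invariant zeros on the imaginary axis.

Near the origin, use the normal form (Isidori, 1995, Ch. 4)

$$x_1^{(p)}=a_0(z)+a_1(z)u,\qquad \dot\zeta=Z(\zeta,Y),\qquad Y=(x_1,\dots,x_1^{(p-1)}),$$

where $a_1(0)\ne0$. The eigenvalues of $A=Z_\zeta(0,0)$ are the invariant zeros. Write $\|y\|=\max_{j\le p+1}\sup_{\mathbb R}|y^{(j)}|$.

The next lemma is the stable inversion of Devasia et al. (1996), with a finite-window estimate.

**Lemma 5.** *Under Assumption 4, there are a neighborhood $\mathcal N$ of the origin and constants $C,\lambda>0$ with the following properties. Every reference $y$ with $\|y\|$ small has an exact complete solution with $|z^*|,|u^*|,|\dot u^*|\le C\|y\|$. If another solution has $z\in\mathcal N$, $|u|\le1$ and $|x_1-y|\le\delta\le1$ on $[t-S,t+S]$, with $S\ge1$, then*
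$$|z(t)-z^*(t)|\le C(\delta^{1/p}+e^{-\lambda S}).\tag{11}$$

**Proof.** Let $\Gamma$ be the bounded Green function of $\dot\zeta=A\zeta$, with $|\Gamma(t)|\le C_0e^{-2\lambda|t|}$. Put $N=Z-A\zeta$. Choose $\mathcal N$ to be a small box in the normal coordinates, on which $N$ has Lipschitz constant at most $\lambda/(4C_0)$ in $\zeta$.

With $Y^*=(y,\dots,y^{(p-1)})$, the equation $\zeta^*=\Gamma*N(\zeta^*,Y^*)$ is a contraction on a ball of radius $O(\|y\|)$. Its solution gives $z^*$, and $u^*=(y^{(p)}-a_0(z^*))/a_1(z^*)$.

For the second solution, $(x_1-y)^{(p)}$ is bounded. The Landau–Kolmogorov inequality gives $|Y-Y^*|\le C\delta^{1/p}$. Express $\zeta-\zeta^*$ on the window by Green's formula, and use the weight

$$W(\tau)=\delta^{1/p}+e^{-\lambda(S-|\tau-t|)}.$$

The two boundary terms and the contribution of $Y-Y^*$ are at most $CW$. Since $W(\tau')\le e^{\lambda|\tau-\tau'|}W(\tau)$, the number $J=\sup|\zeta-\zeta^*|/W$ satisfies $J\le C+J/2$. This proves (11). ∎

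Fix an initial state. A *controller with preview $L\ge0$* is any rule that assigns a solution to each reference, such that two solutions agree on $[0,t]$ whenever their references agree on $[0,t+L]$. The rule may use the exact model and need not be continuous.

**Theorem 2.** *Let Assumptions 1 and 4 hold. For every sufficiently small $B>0$ there are $b>0$, $R$ and $\omega$ with the following properties.*

1. *Let $y_d=y+y_0$, where $y$ is predictable, $\|y\|\le b$, and $y_0$ is Lipschitz and tends to zero. From every initial state with $|e(0)|<\rho(0)$, the controller of Theorem 1 achieves all three objectives, and*
$$e(t)\to0,\qquad \limsup_{t\to\infty}\max\{|x(t)|,|u(t)|\}\le2B.\tag{12}$$
2. *Suppose that the linearization has a zero with positive real part and that (2) fails. For every initial state and every controller with finite preview, there is $y_d\in C\{M\}$ with $\|y_d\|\le b$ for which (12) fails.*

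*Consequently, for such a nonminimum-phase plant, a causal controller achieving (12) for all $y_d\in C\{M\}$ with $\|y_d\|\le b$ exists if and only if $C\{M\}$ is quasi-analytic. One controller serves all quasi-analytic classes.*

**Proof.** Since $A_0$ is Hurwitz, the bound $|x|\le2B$ forces $|\xi|\le CB$ up to an exponentially decaying term. Choose $B\le1/2$ so small that the box $\{|x|\le2B,\ |\xi|\le2CB\}$ lies in $\mathcal N$. By (11), each small reference then has exactly one exact complete solution with $|x|,|u|\le2B$.

*Part 1.* Take the solution $(z^*,u^*)$ of Lemma 5 for $y$, and a constant $K$ that stabilizes the linearization. For small $b$ we have $|x^*|,|u^*|\le B$.

Under the feedback in Assumption 2(a), the equation for $\tilde z=z-z^*$ is the stabilized linear equation, with input $v$ and remainder $O((b+|\tilde z|)|\tilde z|)$. A quadratic Lyapunov function gives (a) for small $b$ and large $R$.

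If $|e|\le1$ eventually, then $x_1$ and $\xi$ have eventual bounds independent of the solution. At large times, $|\gamma(x)-\gamma(x^*)|\le C\min\{1,|x-x^*|\}$. Variation of constants and Assumption 1 give (b).

On a late window with $|x|\le2B$, the state lies in $\mathcal N$ after a fixed time. Thus (11) and $y_0\to0$ give (c), with $\omega(a)=ca^p$ for small $c$. None of these constants depends on $y$ or $y_0$.

For Assumption 3, the past of a limiting reference determines that reference, because $y$ is predictable. Uniqueness then determines the limiting $(z^*,u^*)$. Finally,

$$\xi(0)=\int_{-\infty}^0e^{-A_0\tau}\gamma(x(\tau))\,d\tau$$

is determined by the past of $x$. Theorem 1 applies.

*Part 2.* Let $\ell A=\beta\ell$, with $\ell\ne0$ and $\operatorname{Re}\beta>0$, and put

$$\pi(s)=\ell Z_Y(0,0)(1,s,\dots,s^{p-1})^\top .$$

We have $\pi(\beta)\ne0$. Otherwise $\pi(s)=(s-\beta)\pi_1(s)$, and the nonzero linear function $V=\ell\zeta-\pi_1(d/dt)x_1$ of the linearized state would satisfy $\dot V=\beta V$ for every input. This contradicts stabilizability.

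By Lemma 1, after squaring and rescaling, $C\{M\}$ contains a nonzero $\varphi\ge0$ supported in an arbitrarily short interval $[0,\tau_0]\subset[0,1]$. Choose $\tau_0$ so small that $\int e^{-\beta t}\varphi\,dt\ne0$. The exact solution $z^\varphi$ for the reference $\kappa\varphi$ satisfies, by the fixed-point equation of Lemma 5,

$$\ell\zeta^\varphi(0)=-\kappa\,\pi(\beta)\int_0^1e^{-\beta t}\varphi(t)\,dt+O(\kappa^2).$$

Fix $\kappa>0$ so small that this is nonzero and $\|\kappa\varphi\|\le b$.

Let $L$ be the preview. There is $L'\ge L$ with

$$2c:=|x^\varphi(-L')|>0.$$

Otherwise $x^\varphi$, and hence $\xi^\varphi$, would vanish on $(-\infty,-L]$. The equation $\dot\zeta=Z(\zeta,0)$ on $[-L,0]$ would then give $\zeta^\varphi(0)=0$.

Suppose that the controller achieves (12) for all the references in question. Choose times $t_j>L'$ whose gaps exceed $L'+1$ and tend to infinity. Consider

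$$y_d(t)=\kappa\sum_j\sigma_j\varphi(t-t_j),\qquad\sigma_j\in\{0,1\}.$$

The supports are disjoint, so every such reference belongs to $C\{M\}$ and has norm at most $b$. The state $x(t_j-L')$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. We may therefore choose recursively

$$\sigma_j=1\quad\Longleftrightarrow\quad|x(t_j-L')|<c .$$

Some value $\sigma$ occurs infinitely often. Along those indices, (12) implies that a subsequence of $z(t_j+\cdot)$ converges to an exact complete solution for $\sigma\kappa\varphi$, with $|x|,|u|\le2B$.

If $\sigma=1$, uniqueness identifies this limit with $z^\varphi$, which gives $2c\le c$. If $\sigma=0$, the limit is zero, which gives $0\ge c$. Both are impossible.

The final assertion follows from parts 1 and 2 and Lemma 2. ∎

**Remark 4.** The Gevrey classes $M_k=(k!)^s$ lie on the solvable side for $s=1$ and on the unsolvable side for every $s>1$. Part 1 covers small band-limited references with continuous spectrum. It also covers small outputs of analytic exosystems on compact invariant sets, including chaotic ones. Since $y_0$ may be any vanishing Lipschitz signal, the result cannot be obtained by analytic continuation of an initial segment of $y_d$.

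## 4. Examples

**Example 1.** Consider

$$\dot x_1=x_2-\tanh x_3+d(t),\qquad\dot x_2=x_3,\qquad\dot x_3=u,\tag{13}$$

where $d$ is unmeasured. Let $y_d$ and $d$ be bounded on $\mathbb R$ together with their first three derivatives. No smallness is required.

Exact solutions have $x_2=\dot y_d-d+h$ and $x_3=\operatorname{artanh}h$, where

$$\dot h=\operatorname{artanh}h-(\ddot y_d-\dot d).$$

The interval $|h|\le\tanh\sup|\ddot y_d-\dot d|$ is invariant in backward time. Hence there is an exact complete solution, and its input is Lipschitz.

For any other solution, the difference $\tilde x=x-x^*$ satisfies

$$\dot e=\tilde x_2-c(t)\tilde x_3,\qquad\dot{\tilde x}_2=\tilde x_3,\qquad0<c(t)\le1 .$$

Take $K=-(\lambda^3,3\lambda^2,3\lambda)$. In the coordinates $\tilde x_i/\lambda^{i-1}$ and time $\lambda t$, the closed loop is a Hurwitz system with a perturbation of norm at most $\lambda$. Assumption 2(a) follows for small $\lambda$, and (b) is immediate.

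Now suppose that $|x|,|u|\le H$ and $|e|\le\delta\le1$ on $[t-S,t+S]$, with $S\ge1$. Then $\ddot e$ is bounded, so $|\dot e|\le C_H\sqrt\delta$. Moreover, $c$ is bounded away from zero. Integrating $\dot{\tilde x}_2=(\tilde x_2-\dot e)/c$ backward gives

$$|\tilde x(t)|\le C_H(\sqrt\delta+e^{-S}).$$

This proves (c), and shows that the exact complete solution is unique without any restriction on its size. The past of $d$ is recovered from the first equation of (13). Hence Assumption 3 holds whenever $y_d$ and $d$ are predictable. Theorem 1 then gives all three objectives, with a tuning that depends on these signals only through the derivative bounds above.

For $d=0$, the linearization has transfer function $(1-s)/s^3$. Because uniqueness is global, the proof of Theorem 2(2) applies with any finite bound in place of $2B$. Thus, for every causal controller, some arbitrarily small $C^\infty$ reference cannot be tracked asymptotically with bounded state and input, although a bounded exact input exists.

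With $\Delta_1=-\tanh x_3$ and a decoupled state $\dot\xi=-\xi$, this plant and these references satisfy Assumptions 1–4 of Golestani et al. (2026). Their controller is causal. For every choice of its parameters, the boundedness and convergence assertions of their Theorem 1 therefore cannot both hold for all admissible references.

**Example 2.** The unmodeled dynamics alone can create the obstruction. Consider

$$\dot\xi=-\xi+\tanh x_2,\qquad\dot x_1=x_2-2\xi+x_1^2,\qquad\dot x_2=u+x_2^3 .$$

Assumption 1 holds, and the relative degree at the origin is two. The linearization is minimal, with transfer function

$$\frac{s-1}{s^2(s+1)}.$$

Assumption 4 therefore holds, and both parts of Theorem 2 apply.

## 5. Conclusion

Triangular uncertainty bounds suffice for practical prescribed-time performance with bounded control, but not for asymptotic convergence. Convergence can be recovered without a model or preview, under Assumption 2 with known conservative bounds, when the measured past determines the future. For the nonminimum-phase plants of Theorem 2 and small references, quasi-analyticity is the exact smoothness threshold. Convergence rates, efficient implementations, and time-varying parameters that cannot be reconstructed from the data remain open.
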